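\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage[margin=1.1in]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{rulenv}[theorem]{Rule}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\D}{\mathcal{D}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\xd}{x^\dagger}
\newcommand{\bd}{\bar\delta}

\title[An order-optimal noise-level-free parameter choice]{An order-optimal noise-level-free parameter choice for iterated Lavrentiev regularization of nonlinear monotone ill-posed problems}
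\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Let $F$ be a monotone operator on a Hilbert space with a Lipschitz continuous derivative. We study how to stop the iterated Lavrentiev method for $F(x)=y$, with parameters $\alpha_k$ and a computational horizon $K$, when the norm $\delta$ of the data error is unknown. For self-adjoint derivatives, Singh and Sharma recently stated the rate $O(\delta^{1/4})$ for a residual-based rule. We show that their rule need not converge, and we replace it by a two-stage rule which estimates the size of the source element from the iterates. If $x_0-\xd=F'(\xd)v$ with small $v\ne0$, we prove, for small $\delta$ and large $K$, the error bound $O(\sqrt\delta+\alpha_K)$ and a full oracle inequality in terms of the true $\delta$. Self-adjointness is not needed. The noise may either satisfy the standard residual condition with an unknown constant, or be arbitrary if $K+1\le1/\delta$. For $\alpha_k=\alpha_0/(k+1)$, an initial guess close to $\xd$ and a sufficiently long horizon, we obtain the rate $O(\delta^{p/2})$ under H\"older source conditions of order $0<p\le1$, provided that either $p$ or the constant of the noise condition is known; otherwise a logarithm is lost. The exponent $p/2$ is sharp, and for $p<1$ geometric parameters can make the iteration diverge.
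\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

\subsection{The problem and the method}

Let $X$ be a real Hilbert space and let $F:\D(F)\subset X\to X$ be monotone, that is, $\ip{F(x)-F(z)}{x-z}\ge0$ for $x,z\in\D(F)$. Our aim is to approximate a solution $\xd$ of the ill-posed equation
\[
F(x)=y
\]
from data $y^\delta$ whose error norm $\delta:=\|y-y^\delta\|>0$ is unknown. The iterated Lavrentiev method of Bakushinsky and Smirnova \cite{BS} starts at $x_0^\delta=x_0$ and sets
\begin{equation}\label{eq:iter}
x_{k+1}^\delta=x_k^\delta-\bigl(F'(x_k^\delta)+\alpha_kI\bigr)^{-1}\bigl(F(x_k^\delta)-y^\delta+\alpha_k(x_k^\delta-x_0)\bigr).
\end{equation}
The parameters are prescribed. Throughout the paper they satisfy, for some $\mu>1$,
\begin{equation}\label{eq:alphas}
\alpha_k>0,\qquad 1\le\alpha_k/\alpha_{k+1}\le\mu,\qquad \alpha_k\to0 .
\end{equation}
Step $k$ is one Newton step for the Lavrentiev equation $F(x)-y^\delta+\alpha_k(x-x_0)=0$. With a known noise level and a small source element $v$ in $x_0-\xd=F'(\xd)v$, a suitable stopping index gives an error of order $\sqrt\delta$. We ask whether the same accuracy can be reached without knowing $\delta$.

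\subsection{Stopping rules with and without the noise level}

Rules for \eqref{eq:iter} that use $\delta$ were analyzed in \cite{BS}, by Mahale and Nair \cite{MN} under a range-invariance condition, and by Mahale and Singh under a Lipschitz condition on $F'$ (see \cite[Section~1.2]{SS}). Rules for linear self-adjoint problems that use only an approximate noise level were given by H\"amarik and Raus \cite{HaR}.

By Bakushinskii's veto \cite{Bak}, a rule that ignores $\delta$ entirely cannot converge for all noise. Jin \cite{Jin} and Jin and Wang \cite{JW} analyzed rules of Hanke--Raus type \cite{HR} under the condition that, for some $\kappa\in(0,1)$,
\begin{equation}\label{eq:JW}
\|F(x_k^\delta)-y^\delta\|\ge\kappa\delta\qquad\text{for all iterates }x_k^\delta .
\end{equation}
Heuristic rules for \eqref{eq:iter} and for a simplified variant appear in \cite{MS,Singh}; the analysis in \cite{MS} uses range invariance.

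The work closest to ours is that of Singh and Sharma \cite{SS}. They choose a minimizer $k^\circ$ of
\begin{equation}\label{eq:old}
\theta(k)=\|F(x_k^\delta)-y^\delta\|^2/\alpha_k^2
\end{equation}
over a finite window. They assume \eqref{eq:JW}, a Lipschitz continuous and self-adjoint derivative, a small source element, a long enough window and $k^\circ\ge1$. Their main theorem \cite[Theorem~3.8]{SS} bounds the error by $C(\sqrt{\delta^\circ}+\sqrt\delta)$, where $\delta^\circ$ is the residual norm at $k^\circ$. From this they deduce the rate $O(\delta^{1/4})$ in \cite[Corollary~3.10]{SS}. They leave three problems open: non-self-adjoint derivatives, a full oracle inequality, and H\"older source conditions with $p<1$. For nonlinear operators the last problem is also left open in \cite{SSD}.

\subsection{What is known, and what this paper adds}

The table compares rules for \eqref{eq:iter}. The rates refer to the range condition with a small source element and a sufficiently long horizon.

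\begin{center}
\small
\begin{tabular}{llll}
\toprule
Reference & Uses $\delta$ & Condition on $F'$ & Result\\
\midrule
Mahale--Nair \cite{MN} & yes & range invariance & $O(\sqrt\delta)$\\
Mahale--Singh, see \cite{SS} & yes & Lipschitz & $O(\sqrt\delta)$\\
Mahale--Singh \cite{MS} & no & range invariance & error estimates\\
Singh--Sharma \cite{SS} & no & Lipschitz, self-adjoint & $O(\sqrt{\delta^\circ}+\sqrt\delta)$\\
this paper & no & Lipschitz & $O(\sqrt\delta)$, oracle inequality\\
\bottomrule
\end{tabular}
\end{center}

The rule \eqref{eq:old} has to be changed before its rate can be improved. In Subsection~\ref{subsec:old} we give a linear problem that satisfies all hypotheses of \cite{SS} and for which both $\delta^\circ$ and the error remain at least $1/2$ as $\delta\to0$. Thus \cite[Corollary~3.10]{SS} is false. We keep the iteration and propose Rule~\ref{rule}, for which we prove the following.
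\begin{itemize}
\item[(i)] \emph{Optimal rate.} Under the range condition with a small source element $v\ne0$, for small $\delta$ and a large horizon $K$, the error is at most $240\mu^3(\sqrt{\|v\|\delta}+\alpha_K\|v\|)$ (Theorem~\ref{thm:main}). The derivative need not be self-adjoint, and nothing is assumed about the selected index. The hypotheses of \cite[Theorem~3.8]{SS} therefore give the rate $O(\sqrt\delta)$.
\item[(ii)] \emph{A weaker noise condition.} The bound holds under \eqref{eq:JW} with unknown $\kappa$, and for arbitrary noise if $K+1\le1/\delta$. For geometric parameters, every horizon between $\frac12\log_\mu(1/\delta)$ and $1/\delta-1$ gives $O(\sqrt\delta)$ (Corollary~\ref{cor:main}).
\item[(iii)] \emph{Oracle inequality.} Under the same assumptions the error is at most a constant times $\min_{k\le K}\{\|x_k-\xd\|+\delta/\alpha_k\}$, where $x_k$ are the noise-free iterates (Theorem~\ref{thm:oracle}).
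\item[(iv)] \emph{Source conditions with $p\le1$.} For $\alpha_k=\alpha_0/(k+1)$, $x_0$ close to $\xd$ and a long enough horizon, the rate is $O(\delta^{p/2})$ if $p$ or $\kappa$ is known, and $O((\delta\log(1/\delta))^{p/2})$ otherwise (Theorem~\ref{thm:hoelder}). The source element need not be small. The exponent cannot be improved, and geometric parameters can fail for every $p<1$ (Propositions~\ref{prop:div} and~\ref{prop:lower}).
\end{itemize}

The first stage of the rule is Lepskii's balancing principle \cite{Lep}, in the minimization form of Goldenshluger and Lepski \cite{GL}. Balancing with a known noise level was applied to regularized Newton methods in \cite{BH} and to Lavrentiev's method in \cite{Sem}. The use of a residual as a substitute for $\delta$ comes from \cite{HR,Jin,JW}. In our setting that substitute may be far too large: for geometric parameters the Newton steps are controlled only down to $\alpha_k\approx\sqrt\delta$, where the residual is still of order $\sqrt\delta$. The second stage deals with this. It uses the first-stage iterate to measure the constant in the bias estimate, and continues as far as the iterates are consistent with that constant. In contrast to the optimality results for linear problems in \cite{KN}, this step needs no separate regularity assumption bounding the bias from below.

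\subsection{Outline and notation}

Section~\ref{sec:prelim} contains the rule and the assumptions. The main theorem is proved in Section~\ref{sec:wd}, and the oracle inequalities and H\"older rates in Section~\ref{sec:rates}. Section~\ref{sec:ex} gives the counterexamples and lower bounds. We write $e_0:=x_0-\xd$ and $A:=F'(\xd)$, and $\N(A)$, $\R(A)$ for the null space and range. The iterate computed with the parameter $\alpha_k$ is denoted by
\[
z_k:=x_{k+1}^\delta,\qquad z_{-1}:=x_0 .
\]

\section{Preliminaries, assumptions, and the parameter-choice rule}\label{sec:prelim}

Let $k_\infty\le\infty$ be the largest index up to which the iterates \eqref{eq:iter} can be computed and lie in $\D(F)$. For a horizon $K\ge0$ put $N:=\min\{K,k_\infty-1\}$. The hypotheses of our theorems will imply $N\ge0$.

The rule depends on an exponent $s\in(0,1]$, a continuous nondecreasing function $\omega:[0,\infty)\to[0,\infty)$ with $\omega(0)=0$, and a nonnegative null sequence $(\varepsilon_K)$. The \emph{default choice} is
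\begin{equation}\label{eq:default}
s=1,\qquad \omega(t)=t\log(\mathrm e+1/t),\qquad \varepsilon_K=1/(K+1).
\end{equation}
We abbreviate $\varphi_k:=\alpha_k^s$.

\begin{rulenv}[Two-stage rule]\label{rule}
Compute $z_0,\dots,z_N$ and set
\[
\delta_*:=\min_{0\le k\le N}\|F(z_k)-y^\delta\|,\qquad \bd:=\omega(\delta_*)+\varepsilon_K .
\]
For $0\le k\le N$ define
\[
d_k:=\|F(z_k)-y^\delta+\alpha_k(z_k-x_0)\|,\qquad
\sigma_k:=\frac{\bd+d_k}{\alpha_k},\qquad
M_k:=\max_{0\le j\le k}\frac{\|z_j-z_k\|}{\varphi_j}.
\]
\emph{Stage 1.} Choose a minimizer $m\in\{0,\dots,N\}$ of
\[
\Theta_k:=\sigma_k+\max\Bigl\{\varphi_kM_k,\ \max_{k\le j\le N}\bigl(\|z_j-z_k\|-\sigma_j\bigr)\Bigr\}.
\]
\emph{Stage 2.} Put $k_*:=\max\{k\le N:\ M_k\le4M_m\}$ and return $z_{k_*}$.
\end{rulenv}

\begin{remark}
The indices exist whenever $N\ge0$, and $k_*\ge m$. The rule requires the residuals and mutual distances of the iterates, but no further linear solves. With the default choice it uses neither $\delta$, $\kappa$, the Lipschitz constant of $F'$, nor any information about $\xd$. The defect $d_k$ discounts iterates at which Newton's method has lost track of the Lavrentiev solution.
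\end{remark}

Our only condition on the noise is that $\bd$ does not underestimate it. No upper bound for $\bd/\delta$ is assumed.

\begin{assumption}\label{ass:noise}
$\delta\le\bd$.
\end{assumption}

\begin{lemma}\label{lem:noise}
Assumption~\ref{ass:noise} holds in each of the following cases.
\begin{itemize}
\item[(a)] The choice \eqref{eq:default} is used, \eqref{eq:JW} holds, and $\delta\le\mathrm e^{-1/\kappa}$.
\item[(b)] The choice \eqref{eq:default} is used and $K+1\le1/\delta$.
\item[(c)] Condition \eqref{eq:JW} holds and $\omega(t)=t/\kappa$.
\end{itemize}
\end{lemma}

\begin{proof}
Condition \eqref{eq:JW} gives $\delta_*\ge\kappa\delta$. This proves (c), and in case (a) it gives $\omega(\delta_*)\ge\kappa\delta\log(1/\delta)\ge\delta$. In case (b), $\varepsilon_K\ge\delta$.
\end{proof}

Case (b) is compatible with Bakushinskii's veto because the admissible horizons depend on $\delta$. Other choices of $\omega$ weaken \eqref{eq:JW} further; for $\omega(t)=t^{1/10}$ it is enough that $\delta_*\ge\delta^{10}$.

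The next assumption is in force in Sections~\ref{sec:wd} and~\ref{sec:rates}. It is \cite[Assumption~2.6]{SS} without self-adjointness.

\begin{assumption}\label{ass:F}
The operator $F$ is monotone on $\D(F)$. The open ball $B_r(\xd)$ is contained in $\D(F)$ and contains $x_0$. On this ball $F$ is Fr\'echet differentiable, and
\[
\|F'(x)\|\le\alpha_0,\qquad \|F'(x)-F'(z)\|\le L\|x-z\|
\]
for some $L>0$.
\end{assumption}

For $x,z\in B_r(\xd)$ it follows that
\begin{equation}\label{eq:taylor}
\|F(z)-F(x)-F'(x)(z-x)\|\le\tfrac L2\|z-x\|^2 .
\end{equation}
The operator $T=F'(x)$ is monotone, so $T+tI$ is invertible for $t>0$ by the Lax--Milgram lemma. Expanding $\|(T+tI)u\|^2$ shows that
\begin{equation}\label{eq:res}
\|(T+tI)^{-1}\|\le1/t,\qquad \|T(T+tI)^{-1}\|\le1 .
\end{equation}
It also shows that $\|(T+t'I)u\|<\|(T+tI)u\|$ for $0<t'<t$ and $u\ne0$. Taking $u=(T+tI)^{-1}(T+t'I)^{-1}g$, we obtain the known fact (see \cite{Pla}) that
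\begin{equation}\label{eq:resmono}
t\mapsto\|(T+tI)^{-1}g\|\quad\text{is strictly decreasing for }g\ne0 .
\end{equation}
If $z_{k-1}$ and $z_k$ lie in $B_r(\xd)$, then \eqref{eq:iter} and \eqref{eq:taylor} give
\begin{equation}\label{eq:defect}
d_k=\|F(z_k)-F(z_{k-1})-F'(z_{k-1})(z_k-z_{k-1})\|\le\tfrac L2\|z_k-z_{k-1}\|^2 .
\end{equation}

We use two source conditions. The \emph{range condition} is
\begin{equation}\label{eq:range}
e_0=Av,\qquad 0\ne v\in\N(A)^\perp .
\end{equation}
The \emph{H\"older condition} of order $p\in(0,1]$ is
\begin{equation}\label{eq:source}
e_0=A^pv,\qquad\|v\|\le\rho,
\end{equation}
where $A^p=\frac{\sin p\pi}{\pi}\int_0^\infty\tau^{p-1}(A+\tau I)^{-1}A\,d\tau$ for $p<1$.

\section{Well-definedness of the method and error estimates}\label{sec:wd}

We compare the iterates with the exact solutions of the noise-free Lavrentiev equation. The first lemma is standard; see \cite{Tau,BoH}.

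\begin{lemma}\label{lem:path}
For each $\alpha>0$, the map $G_\alpha(x):=F(x)-y+\alpha(x-x_0)$ has a zero $u_\alpha\in B_r(\xd)$. It satisfies $\|u_\alpha-\xd\|^2+\|u_\alpha-x_0\|^2\le\|e_0\|^2$ and
\begin{equation}\label{eq:strong}
\|z-u_\alpha\|\le\|G_\alpha(z)\|/\alpha\qquad\text{for all }z\in\D(F).
\end{equation}
Moreover, $\|e_0\|\le2\|u_{\alpha_0}-\xd\|$.
\end{lemma}

\begin{proof}
Let $Q$ be a closed ball about $\xd$ with radius in $(\|e_0\|,r)$, and let $P$ be the projection onto $Q$. The map $G_\alpha$ is strongly monotone with constant $\alpha$, and Lipschitz on $Q$ with constant $\Lambda=\alpha_0+\alpha$. Hence $x\mapsto P(x-\alpha\Lambda^{-2}G_\alpha(x))$ is a contraction of $Q$. Its fixed point $u$ satisfies $\ip{G_\alpha(u)}{x-u}\ge0$ for $x\in Q$. Taking $x=\xd$ and using monotonicity gives $\ip{x_0-u}{u-\xd}\ge0$, which is the first inequality. In particular $u$ is interior to $Q$, so $G_\alpha(u)=0$. Strong monotonicity gives \eqref{eq:strong}. Finally,
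$\alpha_0\|x_0-u_{\alpha_0}\|=\|F(u_{\alpha_0})-y\|\le\alpha_0\|u_{\alpha_0}-\xd\|$,
and the last claim follows from the triangle inequality.
\end{proof}

Put $b_k:=\|u_{\alpha_k}-\xd\|$. By \eqref{eq:strong}, every computed iterate satisfies
\begin{equation}\label{eq:basic}
\|z_k-u_{\alpha_k}\|\le(\delta+d_k)/\alpha_k ,
\end{equation}
whether or not it lies in $B_r(\xd)$. Under Assumption~\ref{ass:noise} the right side is at most $\sigma_k$.

The next lemma estimates the bias $b_k$ by the technique of approximate source conditions; cf.\ \cite{HKR,BoH}.

\begin{lemma}\label{lem:bias}
Let $w_t:=(A+tI)^{-1}e_0$. For $0<\alpha\le t$,
\begin{equation}\label{eq:bias}
\|u_\alpha-\xd-\alpha w_t\|\le(t-\alpha)\|w_t\|+\tfrac L2\alpha\|w_t\|^2 .
\end{equation}
Under \eqref{eq:range}, $\|w_t\|\le\|v\|$ and $w_t\to v$ as $t\to0$. Under \eqref{eq:source},
\begin{equation}\label{eq:biasp}
b_k\le\bigl(2\rho\alpha_0^p+2L\rho^2\alpha_0^{2p-1}\bigr)(\alpha_k/\alpha_0)^q,\qquad q:=\frac p{2-p}.
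\end{equation}
\end{lemma}

\begin{proof}
The point $z=\xd+\alpha w_t$ lies in $B_r(\xd)$, since $\alpha\|w_t\|\le\|e_0\|$. From $Aw_t=e_0-tw_t$ and \eqref{eq:taylor} we get
$\|G_\alpha(z)-\alpha(\alpha-t)w_t\|\le\frac L2\alpha^2\|w_t\|^2$.
Now \eqref{eq:strong} yields \eqref{eq:bias}.

Assume \eqref{eq:range}. Then $\|w_t\|\le\|v\|$ by \eqref{eq:res}, and $v-w_t=t(A+tI)^{-1}v$. The contractions $t(A+tI)^{-1}$ tend to zero pointwise on $\R(A)$, hence on its closure. Since $A+A^*\ge0$, the equation $Au=0$ is equivalent to $A^*u=0$. Thus $\overline{\R(A)}=\N(A)^\perp$, and $w_t\to v$.

Assume \eqref{eq:source}. For $p<1$, \eqref{eq:res} gives
\[
\|w_t\|\le\rho\,\frac{\sin p\pi}\pi\int_0^\infty\tau^{p-1}\min\{t^{-1},\tau^{-1}\}\,d\tau
=\frac{\sin p\pi}{\pi p(1-p)}\,\rho t^{p-1}\le2\rho t^{p-1}.
\]
The final bound also holds for $p=1$. By \eqref{eq:bias}, $b_k\le2\rho t^p+2L\rho^2\alpha_kt^{2p-2}$ for all $t\ge\alpha_k$. The choice $t=\alpha_0(\alpha_k/\alpha_0)^{1/(2-p)}$ gives \eqref{eq:biasp}.
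\end{proof}

We now analyze the rule. Define
\begin{equation}\label{eq:Phi}
B_k:=\sup_{j\ge0}\,\min\Bigl\{1,\frac{\varphi_k}{\varphi_j}\Bigr\}b_j,\qquad
\Phi_k:=B_k+\frac{\bd}{\alpha_k}+\max_{0\le j\le k}\frac{\varphi_k}{\varphi_j}\,\frac{d_j}{\alpha_j}.
\end{equation}
The sequence $B_k$ is a majorant of the bias. If $b_j\le C\alpha_j^{a}$ for all $j$, with $0<a\le s$, then $B_k\le C\alpha_k^{a}$.

\begin{proposition}\label{prop:first}
Let $N\ge0$ and let Assumption~\ref{ass:noise} hold. Then, for $0\le k\le N$,
\[
\Theta_k\le\sigma_k+2\Phi_k,\qquad \|z_m-\xd\|\le6\Phi_k,\qquad \|z_{k_*}-\xd\|\le18\Phi_k .
\]
\end{proposition}

\begin{proof}
By \eqref{eq:basic}, $\|z_j-\xd\|\le b_j+\sigma_j$ for all $j\le N$. For $j\le k$ we have $(\varphi_k/\varphi_j)(b_j+\sigma_j)\le\Phi_k$. In particular $b_k+\sigma_k\le\Phi_k$, and the triangle inequality gives $\varphi_kM_k\le2\Phi_k$. For $j\ge k$ we have $b_j\le B_k$, so
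\[
\|z_j-z_k\|-\sigma_j\le b_j+b_k+\sigma_k\le2\Phi_k .
\]
This proves the first bound. It implies $\sigma_m\le\Theta_m\le\Theta_k\le3\Phi_k$.

If $k\ge m$, then $\|z_k-z_m\|\le\Theta_m+\sigma_k\le4\Phi_k$. If $k<m$, then $\|z_k-z_m\|\le\Theta_k-\sigma_k+\sigma_m\le5\Phi_k$. The second bound follows. Since $k_*\ge m$,
\[
\|z_{k_*}-z_m\|\le\varphi_mM_{k_*}\le4\varphi_mM_m\le4\Theta_m\le12\Phi_k,
\]
which gives the third.
\end{proof}

These bounds contain $\bd$. The next proposition shows that Stage~2 replaces $\bd$ by $\delta$. Suppose that
\begin{equation}\label{eq:V}
V:=\sup_{k\ge0}b_k/\varphi_k\quad\text{satisfies}\quad0<V<\infty .
\end{equation}
For $0<t\le V\alpha_0\varphi_0/8$, let $n(t)$ be the largest $k\le K$ with $8t\le V\alpha_k\varphi_k$. By \eqref{eq:alphas},
\begin{equation}\label{eq:nt}
n(t)=K\qquad\text{or}\qquad\alpha_{n(t)}\le\mu(8t/V)^{1/(1+s)} .
\end{equation}
We need the iteration to follow the Lavrentiev solutions only up to $n(\delta)$:
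\begin{equation}\label{eq:track}
n(\delta)\le N\qquad\text{and}\qquad d_k\le\tfrac14V\alpha_k\varphi_k\quad\text{for }0\le k\le n(\delta).
\end{equation}

\begin{proposition}\label{prop:second}
Assume \eqref{eq:V}, $8\delta\le V\alpha_0\varphi_0$, \eqref{eq:track} and Assumption~\ref{ass:noise}. Fix an index $i$ with $b_i\ge\frac{31}{32}V\varphi_i$.
\begin{itemize}
\item[(a)] If $8\bd\le V\alpha_0\varphi_0$, then $\|z_{k_*}-\xd\|\le25V\varphi_{n(\bd)}$.
\item[(b)] If in addition $300\varphi_{n(\bd)}\le\varphi_i$, then
\[
\tfrac{11}{16}V\le M_m\le20\mu^2V,\qquad k_*\ge n(\delta),\qquad\|z_{k_*}-\xd\|\le82\mu^2V\varphi_{n(\delta)} .
\]
\item[(c)] There are $\delta_0>0$ and $K_0$, depending only on $V$, $i$, $\|e_0\|$, $s$, $\omega$, $(\alpha_k)$ and $(\varepsilon_K)$, such that the conditions in {\rm(a)} and {\rm(b)} hold for $\delta\le\delta_0$ and $K\ge K_0$.
\end{itemize}
\end{proposition}

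\begin{proof}
Write $n=n(\delta)$. For $k\le n$, \eqref{eq:basic} and \eqref{eq:track} give
\begin{equation}\label{eq:good}
\|z_k-\xd\|\le\bigl(1+\tfrac18+\tfrac14\bigr)V\varphi_k=\tfrac{11}8V\varphi_k,\qquad\text{hence}\qquad M_k\le\tfrac{11}4V .
\end{equation}

(a) Let $l=n(\bd)$, so that $l\le n$. For $k\le l$ we have $\sigma_k\le\frac38V\varphi_k$. Also $B_l\le V\varphi_l$, so $\Phi_l\le\frac{11}8V\varphi_l$. Proposition~\ref{prop:first} gives (a), together with
\begin{equation}\label{eq:pilot}
\Theta_m\le\Theta_l\le\tfrac{25}8V\varphi_l,\qquad\|z_m-\xd\|\le\tfrac{33}4V\varphi_l .
\end{equation}

(b) \emph{Lower bound for $M_m$.} The hypothesis implies $i<l$, so
$\sigma_i\le\frac14V\varphi_i+\bd/\alpha_l\le\frac14V\varphi_i+\frac18V\varphi_l$.
By \eqref{eq:basic} and \eqref{eq:pilot},
\[
\|z_i-z_m\|\ge b_i-\sigma_i-\|z_m-\xd\|\ge\tfrac{23}{32}V\varphi_i-\tfrac{67}8V\varphi_l\ge\tfrac{11}{16}V\varphi_i .
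\]
If $m\le i$, we would obtain
\[
\Theta_m\ge\|z_i-z_m\|-\sigma_i\ge\tfrac5{16}V\varphi_i>\tfrac{25}8V\varphi_l,
\]
contrary to \eqref{eq:pilot}. Hence $m>i$, and $M_m\ge\|z_i-z_m\|/\varphi_i\ge\frac{11}{16}V$.

\emph{Upper bound for $M_m$.} If $m\le l$, the bound follows from \eqref{eq:good}. Let $m>l$. Then $l<K$, and therefore $8\bd>V\alpha_{l+1}\varphi_{l+1}\ge\mu^{-2}V\alpha_l\varphi_l$. With $t=\alpha_m/\alpha_l\le1$ we have $\varphi_m\ge t\varphi_l$, so
\[
\Theta_m\ge\frac{\bd}{\alpha_m}+\varphi_mM_m\ge\varphi_l\Bigl(\frac V{8\mu^2t}+tM_m\Bigr)\ge\frac{\varphi_l}\mu\sqrt{\frac{VM_m}2}.
\]
Comparison with \eqref{eq:pilot} gives $M_m\le2(25/8)^2\mu^2V\le20\mu^2V$.

\emph{Conclusion.} By \eqref{eq:good} and the lower bound, $M_n\le\frac{11}4V\le4M_m$. Thus $k_*\ge n$, and
\[
\|z_{k_*}-z_n\|\le\varphi_nM_{k_*}\le4\varphi_nM_m\le80\mu^2V\varphi_n .
\]
Adding the bound \eqref{eq:good} for $z_n$ proves (b).

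(c) By \eqref{eq:track} and \eqref{eq:good},
\[
\delta_*\le d_n+\alpha_n\|z_n-x_0\|\le\alpha_n\bigl(\|e_0\|+\tfrac{13}8V\varphi_n\bigr).
\]
By \eqref{eq:nt}, the right side tends to zero as $\max\{\delta,1/K\}\to0$. So does $\bd=\omega(\delta_*)+\varepsilon_K$, and then, by \eqref{eq:nt} again, so does $\varphi_{n(\bd)}$. All these bounds depend only on $\delta$, $K$ and the quantities listed in (c).
\end{proof}

It remains to verify \eqref{eq:track}. Under the range condition we assume
\begin{equation}\label{eq:small}
2(2\mu+1)^2L\|v\|\le1,\qquad r\ge2\alpha_0\|v\| .
\end{equation}
The induction below is of the usual kind for \eqref{eq:iter}; cf.\ \cite{BS,SS}.

\begin{lemma}\label{lem:newton}
Assume \eqref{eq:range} and \eqref{eq:small}, and let $6\delta\le\alpha_n^2\|v\|$; exact data are allowed. Then $z_0,\dots,z_n$ are defined and lie in $B_r(\xd)$. For $0\le k\le n$,
\begin{gather}
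\|z_k-\xd\|\le\tfrac43\alpha_k\|v\|,\qquad d_k\le\tfrac{16}{81}\alpha_k^2\|v\|,\label{eq:newton1}\\
\|z_k-\xd-\alpha_kw_{\alpha_k}\|\le\frac{\|z_{k-1}-\xd\|}{8\mu}+\frac\delta{\alpha_k}.\label{eq:newton2}
\end{gather}
\end{lemma}

\begin{proof}
Suppose that $z_{k-1}\in B_r(\xd)$ and $g:=\|z_{k-1}-\xd\|\le\frac43\mu\alpha_k\|v\|$. This is true for $k=0$, because $\|e_0\|\le\alpha_0\|v\|$. Put $T=F'(z_{k-1})$ and $w=w_{\alpha_k}$. From \eqref{eq:iter} and $e_0=(A+\alpha_kI)w$ we obtain
\[
(T+\alpha_kI)(z_k-\xd-\alpha_kw)=\alpha_k(A-T)w+(y^\delta-y)-\bigl(F(z_{k-1})-y-T(z_{k-1}-\xd)\bigr).
\]
By \eqref{eq:taylor} and \eqref{eq:res},
\[
\|z_k-\xd-\alpha_kw\|\le L\|v\|g+\frac{Lg^2}{2\alpha_k}+\frac\delta{\alpha_k}\le L\|v\|\bigl(1+\tfrac23\mu\bigr)g+\frac\delta{\alpha_k}.
\]
Since $4\mu(\mu+1)\le(2\mu+1)^2$, condition \eqref{eq:small} bounds the coefficient of $g$ by $1/(8\mu)$. This is \eqref{eq:newton2}. It gives $\|z_k-\xd\|\le(1+\frac16+\frac16)\alpha_k\|v\|<r$, and the induction continues by \eqref{eq:alphas}. Finally, \eqref{eq:defect} gives
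\[
d_k\le\tfrac89(1+\mu)^2L\alpha_k^2\|v\|^2\le\frac49\Bigl(\frac{1+\mu}{2\mu+1}\Bigr)^2\alpha_k^2\|v\|\le\tfrac{16}{81}\alpha_k^2\|v\| .\qedhere
\]
\end{proof}

This leads to our main result.

\begin{theorem}\label{thm:main}
Let Assumption~\ref{ass:F}, \eqref{eq:range} and \eqref{eq:small} hold, and let $\delta\le\alpha_0^2\|v\|/9$. Then Rule~\ref{rule} with $s=1$ is well defined for every horizon $K$. Suppose that Assumption~\ref{ass:noise} holds.
\begin{itemize}
\item[(i)] If $\bd\le\alpha_0^2\|v\|/9$, then $\|z_{k_*}-\xd\|\le75\mu\bigl(\sqrt{\|v\|\bd}+\alpha_K\|v\|\bigr)$.
\item[(ii)] There are $\delta_0>0$ and $K_0$, independent of the noise, such that for all $\delta\le\delta_0$ and $K\ge K_0$,
\begin{equation}\label{eq:main}
\|z_{k_*}-\xd\|\le240\mu^3\bigl(\sqrt{\|v\|\delta}+\alpha_K\|v\|\bigr).
\end{equation}
If $k_*<K$, the term $\alpha_K\|v\|$ in \eqref{eq:main} may be omitted.
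\end{itemize}
\end{theorem}

\begin{proof}
By \eqref{eq:small}, $L\|v\|\le1/18$. Lemma~\ref{lem:bias} with $t=\alpha=\alpha_k$ gives
$\bigl|b_k/\alpha_k-\|w_{\alpha_k}\|\bigr|\le\|v\|/36$.
Since $\|w_{\alpha_k}\|\le\|v\|$ and $w_{\alpha_k}\to v$,
\begin{equation}\label{eq:Vv}
\tfrac{35}{36}\|v\|\le V\le\tfrac{37}{36}\|v\| .
\end{equation}
In particular, $n(t)$ is defined for $0<t\le\alpha_0^2\|v\|/9$. For $n=n(\delta)$ we have $6\delta\le\frac34V\alpha_n^2\le\alpha_n^2\|v\|$, so Lemma~\ref{lem:newton} applies. As $\frac{16}{81}\|v\|\le\frac14V$, it yields \eqref{eq:track}, and hence $N\ge0$.

By \eqref{eq:nt} and \eqref{eq:Vv}, either $n(t)=K$ or $V\alpha_{n(t)}\le2.9\,\mu\sqrt{\|v\|t}$. Part (i) now follows from Proposition~\ref{prop:second}(a), and \eqref{eq:main} from parts (b) and (c) of that proposition. If $k_*<K$, then $n(\delta)\le k_*<K$, so the second alternative applies.
\end{proof}

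\begin{corollary}\label{cor:main}
Let Assumption~\ref{ass:F}, \eqref{eq:range} and \eqref{eq:small} hold. Use the default choice \eqref{eq:default} and horizons $K=K(\delta)$ with $\alpha_K=O(\sqrt\delta)$. Suppose that either \eqref{eq:JW} holds with a fixed $\kappa$, or $K+1\le1/\delta$. Then
\[
\|z_{k_*}-\xd\|=O(\sqrt\delta)\qquad\text{as }\delta\to0 .
\]
For $\alpha_k=\alpha_0\mu^{-k}$ this holds for arbitrary noise whenever $\frac12\log_\mu(1/\delta)\le K\le1/\delta-1$.
\end{corollary}

\begin{proof}
We have $K(\delta)\to\infty$. Apply Lemma~\ref{lem:noise} and Theorem~\ref{thm:main}(ii).
\end{proof}

\begin{remark}[Comparison of hypotheses]
The hypotheses of \cite[Theorem~3.8]{SS} imply those of Corollary~\ref{cor:main}. They include $\sqrt{2L\|v\|}\,(D+E)<1$ with constants $D\ge2\mu$ and $E\ge1$, and the iterates there are confined by $r>C'\alpha_0\|v\|$ with $C'\ge2\mu$. These two conditions give \eqref{eq:small}. They also include \eqref{eq:JW} and a horizon with $\alpha_K^2\le\delta/\|e_0\|$.
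\end{remark}

\begin{remark}
The thresholds $\delta_0$ and $K_0$ depend on $\xd$ and on the choices made in the rule. Once they are passed, the observable event $k_*<K$ shows that the horizon was long enough. The constant in \eqref{eq:main} does not depend on $\kappa$, $\omega$ or $(\varepsilon_K)$.
\end{remark}

\subsection{Noise-free data}

Let $x_k$ denote the iterates \eqref{eq:iter} for the exact data $y$. Their errors are comparable to the bias of the linearized problem. The following version of \cite[Section~3.1]{SS} does not require self-adjointness.

\begin{lemma}\label{lem:nf}
Assume \eqref{eq:range} and \eqref{eq:small}, and put $\beta_k:=\alpha_k\|w_{\alpha_k}\|>0$. Then
\[
\tfrac34\beta_k\le\|x_{k+1}-\xd\|\le\tfrac54\beta_k\qquad\text{for all }k\ge0 .
\]
\end{lemma}

\begin{proof}
By \eqref{eq:newton2} with exact data, the assertion for $k$ follows from $\|x_k-\xd\|\le2\mu\beta_k$. For $k=0$ this holds because $\|e_0\|\le\|A+\alpha_0I\|\,\|w_{\alpha_0}\|\le2\beta_0$. For $k\ge1$ it follows from the assertion for $k-1$, since $\beta_{k-1}\le\mu\beta_k$ by \eqref{eq:resmono} and \eqref{eq:alphas}.
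\end{proof}

\section{Oracle inequalities, and convergence rates under source conditions}\label{sec:rates}

The oracle inequality sought in \cite[Section~4.1]{SS} has the noise term $(\sqrt{\delta^\circ}+\sqrt\delta)^2/\alpha_k$. For Rule~\ref{rule} we obtain it with the smaller term $\delta/\alpha_k$.

\begin{theorem}\label{thm:oracle}
Let Assumption~\ref{ass:F}, \eqref{eq:range} and \eqref{eq:small} hold, and let $s=1$. There are $\delta_1>0$ and $K_1$, independent of the noise, such that for $\delta\le\delta_1$ and $K\ge K_1$, Assumption~\ref{ass:noise} implies
\begin{equation}\label{eq:oracle}
\|z_{k_*}-\xd\|\le700\mu^3\min_{0\le k\le K}\Bigl\{\|x_k-\xd\|+\frac\delta{\alpha_k}\Bigr\}.
\end{equation}
If $k_*<K$ or $\alpha_K^2\|v\|\le\delta$, the minimum may be replaced by the infimum over all $k\ge0$.
\end{theorem}

\begin{proof}
Let $n=n(\delta)$. As in the proof of Theorem~\ref{thm:main}, for small $\delta$ and large $K$ we have $k_*\ge n$ and $\|z_{k_*}-\xd\|\le82\mu^2V\alpha_n$. It therefore suffices to show
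\begin{equation}\label{eq:toshow}
V\alpha_n\le8\mu\bigl(\|x_k-\xd\|+\delta/\alpha_k\bigr)
\end{equation}
for $k\le n$ and, when $n<K$, for all $k>n$. Indeed, either additional condition in the theorem forces $n<K$.

Choose $k_1$ with $\|w_{\alpha_k}\|\ge\frac23\|v\|$ for $k\ge k_1$. By Lemma~\ref{lem:nf}, the finitely many numbers $\|x_k-\xd\|$ with $k\le k_1$ are positive. By \eqref{eq:nt}, $V\alpha_n$ is smaller than all of them if $\delta_1$ is small and $K_1$ is large. For $k_1<k\le n$, Lemma~\ref{lem:nf} and \eqref{eq:Vv} give
\[
\|x_k-\xd\|\ge\tfrac12\alpha_{k-1}\|v\|\ge\tfrac13V\alpha_n .
\]
If $n<K$ and $k>n$, then
$\delta/\alpha_k\ge\delta/\alpha_{n+1}>V\alpha_{n+1}/8\ge V\alpha_n/(8\mu)$.
This proves \eqref{eq:toshow}.
\end{proof}

\subsection{Slowly decreasing parameters}

For $p<1$ the iteration itself may fail with geometric parameters (Proposition~\ref{prop:div}). We therefore take the following sequence, which satisfies \eqref{eq:alphas} with $\mu=2$, and replace \eqref{eq:small} by a condition on $\|e_0\|$ alone:
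\begin{equation}\label{eq:slow}
\alpha_k=\frac{\alpha_0}{k+1},\qquad\|e_0\|\le R:=\min\Bigl\{\frac r5,\frac{\alpha_0}{100L}\Bigr\}.
\end{equation}

\begin{lemma}\label{lem:slow}
Assume \eqref{eq:slow} and $\delta\le\alpha_nR$. Put $R_k:=\|e_0\|+\delta/\alpha_k$. Then $z_0,\dots,z_n$ are defined and lie in $B_r(\xd)$, and for $0\le k\le n$,
\begin{equation}\label{eq:slowd}
\frac{d_k}{\alpha_k}\le\frac{R_k}{16(k+1)},\qquad\|F(z_k)-y^\delta\|\le\tfrac98\alpha_kR_k .
\end{equation}
\end{lemma}

\begin{proof}
The numbers $R_k$ increase with $k$ and are at most $2R$ for $k\le n$. By Lemma~\ref{lem:path} and \eqref{eq:basic}, the first bound in \eqref{eq:slowd} implies
\begin{equation}\label{eq:slowz}
\max\{\|z_k-\xd\|,\|z_k-x_0\|\}\le\tfrac{17}{16}R_k .
\end{equation}
The second bound then follows from $\|F(z_k)-y^\delta\|\le d_k+\alpha_k\|z_k-x_0\|$.

We prove the first bound by induction. For $k=0$ we have $\|z_0-x_0\|\le\|F(x_0)-y^\delta\|/\alpha_0\le R_0$. For $k\ge1$, \eqref{eq:iter}, \eqref{eq:res} and the induction hypothesis give
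\[
\|z_k-z_{k-1}\|\le\frac{d_{k-1}+(\alpha_{k-1}-\alpha_k)\|z_{k-1}-x_0\|}{\alpha_k}
\le\frac{k+1}k\cdot\frac{R_k}{16k}+\frac{17R_k}{16k}\le\frac{19R_k}{16k}.
\]
In both cases $\|z_k-\xd\|\le\frac94R_k<r$ and $\|z_k-z_{k-1}\|\le\frac52R_k/(k+1)$. By \eqref{eq:defect},
\[
\frac{d_k}{\alpha_k}\le\frac{25L}{8\alpha_0}\,\frac{R_k^2}{k+1}\le\frac{25LR}{4\alpha_0}\,\frac{R_k}{k+1}\le\frac{R_k}{16(k+1)} .\qedhere
\]
\end{proof}

The first part of the next theorem needs no source condition and holds for every horizon.

\begin{theorem}\label{thm:slow}
Let Assumption~\ref{ass:F} and \eqref{eq:slow} hold, and let $\delta\le\alpha_0R$. Then Rule~\ref{rule} is well defined and
\begin{equation}\label{eq:dstar}
\delta_*\le4\delta+2\alpha_K\|e_0\| .
\end{equation}
Under Assumption~\ref{ass:noise} the following hold.
\begin{itemize}
\item[(i)] With $B_k$ from \eqref{eq:Phi}, $\ \|z_{k_*}-\xd\|\le41\min_{0\le k\le K}\{B_k+\bd/\alpha_k\}$.
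\item[(ii)] If $e_0\ne0$ and $V=\sup_kb_k/\alpha_k^s<\infty$, then for all sufficiently small $\delta$ and sufficiently large $K$,
\[
\|z_{k_*}-\xd\|\le C\bigl(V^{1/(1+s)}\delta^{s/(1+s)}+V\alpha_K^s\bigr),
\]
where $C$ is an absolute constant. The thresholds for $\delta$ and $K$ do not depend on the noise.
\end{itemize}
\end{theorem}

\begin{proof}
Let $\nu$ be the largest index $\le K$ with $\delta\le\alpha_\nu R$. By Lemma~\ref{lem:slow}, $N\ge\nu$. If $\nu<K$, then $\alpha_\nu\|e_0\|\le2\alpha_{\nu+1}R<2\delta$. In either case \eqref{eq:slowd} at $k=\nu$ gives \eqref{eq:dstar}.

(i) Let $j\le k\le\nu$. We use \eqref{eq:slowd}, $\|e_0\|\le2b_0$ and $\alpha_j/\alpha_0\le\varphi_j/\varphi_0$ to obtain
\[
\frac{\varphi_k}{\varphi_j}\,\frac{d_j}{\alpha_j}\le\frac{\varphi_k}{16\varphi_j}\Bigl(\frac{\alpha_j}{\alpha_0}\|e_0\|+\frac\delta{\alpha_0}\Bigr)\le\frac18\Bigl(B_k+\frac{\bd}{\alpha_k}\Bigr).
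\]
Hence $\Phi_k\le\frac98(B_k+\bd/\alpha_k)$ for $k\le\nu$. For $\nu<k\le K$ we have $B_0\le\|e_0\|\le R<\bd/\alpha_k$, and so $\Phi_0\le\frac94\bd/\alpha_k$. Proposition~\ref{prop:first} proves (i).

(ii) We have $V\ge b_0/\varphi_0>0$. For $k\le n(\delta)$, $\alpha_k\ge(8\delta/V)^{1/(1+s)}$. Thus, for small $\delta$, $\delta/\alpha_k\le\|e_0\|\le R$ for all these $k$. Lemma~\ref{lem:slow} applies with $R_k\le2\|e_0\|\le4b_0$ and gives
\[
\frac{d_k}{\alpha_k}\le\frac{b_0}4\,\frac{\alpha_k}{\alpha_0}\le\frac{b_0}4\,\frac{\varphi_k}{\varphi_0}\le\frac14V\varphi_k .
\]
This is \eqref{eq:track}. The assertion follows from Proposition~\ref{prop:second} and \eqref{eq:nt} with $\mu=2$.
\end{proof}

\begin{theorem}\label{thm:hoelder}
Let Assumption~\ref{ass:F}, \eqref{eq:slow} and the source condition \eqref{eq:source} hold with $0<p\le1$ and any $\rho>0$. Put $q=p/(2-p)$.
\begin{itemize}
\item[(i)] \emph{Known $p$.} Let $s=q$ and $e_0\ne0$. Under Assumption~\ref{ass:noise}, for sufficiently small $\delta$ and sufficiently large $K$,
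\[
\|z_{k_*}-\xd\|\le C(p,\rho,L,\alpha_0)\bigl(\delta^{p/2}+\alpha_K^q\bigr).
\]
\item[(ii)] \emph{Known $\kappa$.} Let $s=1$, $\omega(t)=t/\kappa$ and $\varepsilon_K=0$. Under \eqref{eq:JW}, for $\alpha_K\le\delta\le\alpha_0R$,
\[
\|z_{k_*}-\xd\|\le C(p,\rho,L,\alpha_0,\kappa)\,\delta^{p/2}.
\]
\item[(iii)] \emph{Neither known.} With the default choice \eqref{eq:default}, under \eqref{eq:JW} with a fixed $\kappa$ and for horizons with $\alpha_K\le\delta$,
\[
\|z_{k_*}-\xd\|=O\bigl((\delta\log(1/\delta))^{p/2}\bigr)\qquad\text{as }\delta\to0 .
\]
\end{itemize}
\end{theorem}

\begin{proof}
By \eqref{eq:biasp}, $b_k\le C\alpha_k^q$ with $C=C(p,\rho,L,\alpha_0)$. Since $q/(1+q)=p/2$, part (i) follows from Theorem~\ref{thm:slow}(ii).

In (ii) and (iii), Assumption~\ref{ass:noise} holds by Lemma~\ref{lem:noise}, and $B_k\le C\alpha_k^q$. Apply Theorem~\ref{thm:slow}(i) with the largest $k\le K$ such that $\alpha_k^{1+q}\ge\bd$, or with $k=0$ if there is none. This gives
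\[
\|z_{k_*}-\xd\|\le C\bigl(\bd^{\,p/2}+\bd+\alpha_K^q\bigr).
\]
By \eqref{eq:dstar}, $\delta_*\le(4+2R)\delta$. Hence $\bd\le(4+2R)\delta/\kappa$ in (ii), and $\bd=O(\delta\log(1/\delta))$ in (iii). Since $q\ge p/2$, $\alpha_K\le\delta\le\alpha_0R$ and $R\le\alpha_0/(100L)$, both estimates follow.
\end{proof}

\begin{remark}
For $p=1$, part (i) gives the bound $O(\sqrt\delta+\alpha_K)$ for the default rule with no restriction on $L\|v\|$. If the bias happens to be $O(\alpha_k^p)$, as it is for linear operators, the same proof gives the exponent $p/(1+p)$ in place of $p/2$, with $q$ replaced by $p$.
\end{remark}

\section{Examples}\label{sec:ex}

\subsection{A linear problem and the residual rule}\label{subsec:old}

\begin{proposition}\label{prop:old}
{\rm(a)} Let $F=A$ be a bounded monotone linear operator on $X$, let $\alpha_k=\alpha_0\mu^{-k}$, and let $y^\delta\ne Ax_0$. Then every minimizer of \eqref{eq:old} over a window $\{0,\dots,K\}$ is $0$ or $1$.

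{\rm(b)} There is a problem satisfying the hypotheses of \cite[Corollary~3.10]{SS} for which $k^\circ=1$, $\delta^\circ\ge1/2$ and $\|x_{k^\circ}^\delta-\xd\|\ge1/2$ for all $\delta\le1/2$ and $K\ge1$. For this problem every iterate has error at least $\sqrt\delta$.
\end{proposition}

\begin{proof}
(a) Here $x_{k+1}^\delta-x_0=(A+\alpha_kI)^{-1}(y^\delta-Ax_0)$ and $Ax_{k+1}^\delta-y^\delta=-\alpha_k(x_{k+1}^\delta-x_0)$. Thus
\[
\theta(k+1)=\mu^2\|(A+\alpha_kI)^{-1}(y^\delta-Ax_0)\|^2,
\]
which is strictly increasing in $k$ by \eqref{eq:resmono}.

(b) Take $X=\mathbb R^2$, $A=\operatorname{diag}(1,0)$, $\xd=0$, $x_0=v=(1,0)$, $y^\delta=(0,\delta)$ and $\alpha_k=(2/3)^k$. Condition \eqref{eq:JW} holds for every $\kappa<1$. We may take $L>0$ arbitrarily small and $r$ arbitrarily large, so the smallness conditions of \cite{SS} hold. The iterates are
\[
x_{k+1}^\delta=\Bigl(\frac{\alpha_k}{1+\alpha_k},\frac\delta{\alpha_k}\Bigr).
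\]
For $\delta\le1/2$ we have $\theta(1)=\frac9{16}+\frac94\delta^2<1+\delta^2=\theta(0)$. By (a), $k^\circ=1$, and $x_1^\delta=(\frac12,\delta)$. Finally, $\|x_0\|=1$ and $\|x_{k+1}^\delta\|^2\ge2\delta/(1+\alpha_k)\ge\delta$.
\end{proof}

Corollary~\ref{cor:main} applies to this example, so Rule~\ref{rule} attains the best possible order $\sqrt\delta$ there.

The error in \cite{SS} occurs in the proof of their Lemma~3.3, where $\|\alpha A^2(A+\alpha I)^{-1}v\|$ is bounded by $\alpha^2\|v\|$. In the example this norm equals $\alpha/(1+\alpha)$. The example does not contradict the inequality of \cite[Theorem~3.8]{SS}, but it shows that its right side need not tend to zero. This is consistent with the stagnation of $k^\circ$ and $\delta^\circ$ in the experiments reported there.

\subsection{Divergence for geometric parameters}

The remaining examples use
\[
h(t):=\int_0^t\max\{1-|\tau|,0\}\,d\tau .
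\]
This function is nondecreasing, $h'(0)=1$, $0\le h'\le1$, and $h'$ has Lipschitz constant $1$. Moreover $h(t)=\pm\frac12$ for $\pm t\ge1$.

\begin{proposition}\label{prop:div}
Let $0<p<1$, $\rho>0$ and $\alpha_k=\mu^{-k}$. There is a problem on $\mathbb R^2$ with self-adjoint derivatives that satisfies Assumption~\ref{ass:F} with $L=1$, \eqref{eq:source} and \eqref{eq:JW}, and for which $\inf_{\delta>0}\inf_{k\ge0}\|x_k^\delta-\xd\|>0$. The initial error can be taken arbitrarily small.
\end{proposition}

\begin{proof}
For an integer $n$ define $\lambda$ by $\lambda^{2-p}=2\rho\mu^{-n-1/2}$, and put $a=\rho\lambda^p$. Since $p<1$, for large $n$ we have $\lambda\le1$ and $(1-\mu^{-1/2})a\ge\lambda$. Let
\[
F(\xi,\eta)=(\lambda^2h(\xi/\lambda),0),\qquad\xd=0,\qquad x_0=(a,0),\qquad y^\delta=(0,\delta).
\]
The assumptions hold with $v=(\rho,0)$ and any $\kappa<1$. Let $\xi_k$ be the first coordinate of $x_k^\delta$. If $|\xi_k|\ge\lambda$, then $F'(x_k^\delta)=0$ and
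\[
\xi_{k+1}=a\mp\frac{\lambda^2}{2\alpha_k}=a\bigl(1\mp\mu^{k-n-1/2}\bigr).
\]
Therefore $|\xi_{k+1}|\ge(1-\mu^{-1/2})a\ge\lambda$. By induction this bound holds for all $k$ and all $\delta$, and $|\xi_k|\to\infty$.
\end{proof}

\subsection{Sharpness of the exponent}

For $p<1$ the exponent $p/2$ is smaller than the exponent $p/(1+p)$ of the linear theory, which is suggested by a formal argument in \cite[Remark~4.4]{SS}. The loss cannot be avoided, even for potential operators.

\begin{proposition}\label{prop:lower}
Let $0<p\le1$, $\rho>0$, $X=\ell^2(\mathbb N_0)$ and $x_0=0$. For each of the following statements there is a monotone operator $F:X\to X$ with self-adjoint derivatives, satisfying Assumption~\ref{ass:F} with $L=\alpha_0=1$, for which it holds. The data in both statements satisfy $\|F(x)-y^\delta\|\ge\delta/2$ for all $x\in X$.
\begin{itemize}
\item[(a)] For every $\delta\in(0,1)$ and every map $\mathcal M:X\to X$, there are $\xd$ satisfying \eqref{eq:source} and data with error norm $\delta$ such that $\|\mathcal M(y^\delta)-\xd\|\ge\frac\rho4\delta^{p/2}$.
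\item[(b)] There is a fixed $\xd$ satisfying \eqref{eq:source} such that, for every $\delta\in(0,1)$, some data with error norm $\delta$ give
\[
\inf_{k\ge0}\|x_k^\delta-\xd\|\ge\frac{\rho\,\delta^{p/2}}{4(1+\log_4(1/\delta))}
\]
for every choice of the parameters $\alpha_k$.
\end{itemize}
\end{proposition}

\begin{proof}
Let $f_0,f_1,\dots$ be the standard basis. For $j\ge1$ let $\lambda_j=2^{-j}$ and $a_j=v_j\lambda_j^p$, with $v_j>0$ chosen below. Define
\[
F(x)=\sum_{j\ge1}\lambda_j^2\,h\Bigl(\frac{\ip x{f_j}+a_j}{\lambda_j}\Bigr)f_j .
\]
This operator is monotone. Its derivative is diagonal, has norm at most $1/2$, and has Lipschitz constant $1$. Given $\delta$, choose $n\ge1$ with $\lambda_n^2\le\delta<4\lambda_n^2$. Then $\lambda_n^p\ge\delta^{p/2}/2$ and $n\le1+\log_4(1/\delta)$.

(a) Take $v_j=\rho$. Both $0$ and $-a_nf_n$ satisfy \eqref{eq:source} in the role of $\xd$, with source elements $0$ and $\rho f_n$. Their images under $F$ are at distance at most $\delta/2$. Let $y^\delta$ be the midpoint of these images plus $tf_0$, where $t>0$ makes the distance to each image equal to $\delta$. Then $t\ge\delta/2$, and $\|F(x)-y^\delta\|\ge t$ for all $x$. The point $\mathcal M(y^\delta)$ is at distance at least $a_n/2\ge\rho\delta^{p/2}/4$ from one of the two solutions.

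(b) Take $v_j=\rho/(2j)$ and $\xd=-\sum_ja_jf_j$. Then $Af_j=\lambda_jf_j$, and \eqref{eq:source} holds with $v=\sum_jv_jf_j$. Replace the $n$th coordinate of $y=F(\xd)$ by that of $F(0)$; this changes $y$ by at most $\delta/2$. Then add $tf_0$, with $t\ge\delta/2$ chosen to make the error norm equal to $\delta$. The iteration acts separately on each coordinate, and the $n$th coordinate of every iterate stays at $0$. Hence every iterate has error at least $a_n\ge\rho\delta^{p/2}/(4n)$.
\end{proof}

For $\rho\le1/100$ and $r=1$ these solutions satisfy the condition on $\|e_0\|$ in \eqref{eq:slow}. Thus part (a) matches the uniform bound of Theorem~\ref{thm:hoelder}(ii), and part (b) matches the exponent in Theorem~\ref{thm:hoelder}(i) and (iii).

\subsection{Discussion}

Removing self-adjointness admits operators such as
\[
F(x)=Jx+J^*\psi(Jx)\quad\text{on }L^2(0,1),\qquad (Jx)(t)=\int_0^tx(\tau)\,d\tau,
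\]
with nondecreasing $\psi\in C^2(\mathbb R)$. The first term is monotone because $\ip{Jx}x=\frac12(\int_0^1x)^2$. The second is monotone with a locally Lipschitz, self-adjoint derivative by \cite[Proposition~5.1]{SS}. So $F'(x)$ is never self-adjoint, while Assumption~\ref{ass:F} holds on any ball containing $x_0$ when $\alpha_0$ is large enough.

The results have three limitations. The bounds in terms of the true $\delta$ under Assumption~\ref{ass:noise} hold beyond thresholds that depend on $\xd$. The sequence \eqref{eq:slow} requires a number of steps that is polynomial in $1/\delta$, against a logarithmic number for geometric parameters. Finally, the constants have not been optimized, and we have not tested the rule numerically.

\section{Conclusion}

For monotone operators with a Lipschitz continuous derivative and a small nonzero source element, the iterated Lavrentiev method can be stopped with error $O(\sqrt\delta)$ without the noise level and without self-adjointness. It suffices that $\alpha_K=O(\sqrt\delta)$ and that a computed upper bound $\bd$, however crude, is valid. The selected iterate then also satisfies an oracle inequality in the true $\delta$. Under H\"older conditions with $p<1$, geometric parameters can fail, whereas $\alpha_k=\alpha_0/(k+1)$ with a close initial guess and a long horizon gives the sharp exponent $p/2$. We do not know whether the logarithm in Theorem~\ref{thm:hoelder}(iii) can be removed entirely for each fixed solution.

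\begin{thebibliography}{99}

\bibitem{Bak} A.~B. Bakushinskii, \emph{Remarks on choosing a regularization parameter using the quasi-optimality and ratio criterion}, USSR Comput. Math. Math. Phys. 24 (1984), 181--182.

\bibitem{BS} A.~Bakushinsky and A.~Smirnova, \emph{Iterative regularization and generalized discrepancy principle for monotone operator equations}, Numer. Funct. Anal. Optim. 28 (2007), 13--25.

\bibitem{BH} F.~Bauer and T.~Hohage, \emph{A Lepskij-type stopping rule for regularized Newton methods}, Inverse Problems 21 (2005), 1975--1991.

\bibitem{BoH} R.~I. Bo\c{t} and B.~Hofmann, \emph{Conditional stability versus ill-posedness for operator equations with monotone operators in Hilbert space}, Inverse Problems 32 (2016), 125003.

\bibitem{GL} A.~Goldenshluger and O.~Lepski, \emph{Bandwidth selection in kernel density estimation: oracle inequalities and adaptive minimax optimality}, Ann. Statist. 39 (2011), 1608--1632.

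\bibitem{HaR} U.~H\"amarik and T.~Raus, \emph{On the choice of the regularization parameter for solving self-adjoint ill-posed problems with the approximately given noise level of data}, Proc. Estonian Acad. Sci. Phys. Math. 53 (2004), 77--83.

\bibitem{HR} M.~Hanke and T.~Raus, \emph{A general heuristic for choosing the regularization parameter in ill-posed problems}, SIAM J. Sci. Comput. 17 (1996), 956--972.

\bibitem{HKR} B.~Hofmann, B.~Kaltenbacher and E.~Resmerita, \emph{Lavrentiev's regularization method in Hilbert spaces revisited}, Inverse Probl. Imaging 10 (2016), 741--764.

\bibitem{Jin} Q.~Jin, \emph{Hanke--Raus heuristic rule for variational regularization in Banach spaces}, Inverse Problems 32 (2016), 085008.

\bibitem{JW} Q.~Jin and W.~Wang, \emph{Analysis of the iteratively regularized Gauss--Newton method under a heuristic rule}, Inverse Problems 34 (2018), 035001.

\bibitem{KN} S.~Kindermann and A.~Neubauer, \emph{On the convergence of the quasioptimality criterion for (iterated) Tikhonov regularization}, Inverse Probl. Imaging 2 (2008), 291--299.

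\bibitem{Lep} O.~V. Lepskii, \emph{On a problem of adaptive estimation in Gaussian white noise}, Theory Probab. Appl. 35 (1990), 454--466.

\bibitem{MN} P.~Mahale and M.~T. Nair, \emph{Iterated Lavrentiev regularization for nonlinear ill-posed problems}, ANZIAM J. 51 (2009), 191--217.

\bibitem{MS} P.~Mahale and A.~Singh, \emph{Iterative Lavrentiev regularization method under a heuristic rule for nonlinear ill-posed operator equations}, Electron. Trans. Numer. Anal. 58 (2023), 450--469.

\bibitem{Pla} R.~Plato, \emph{Converse results, saturation and quasi-optimality for Lavrentiev regularization of accretive problems}, SIAM J. Numer. Anal. 55 (2017), 1315--1329.

\bibitem{Sem} E.~V. Semenova, \emph{Lavrentiev regularization and balancing principle for solving ill-posed problems with monotone operators}, Comput. Methods Appl. Math. 10 (2010), 444--454.

\bibitem{Singh} A.~Singh, \emph{A simplified iterated Lavrentiev regularization method for nonlinear ill-posed monotone operator equations under a heuristic rule}, Electron. Trans. Numer. Anal. 65 (2026), 207--225.

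\bibitem{SS} A.~Singh and H.~Sharma, \emph{A noise-level-free parameter-choice rule for iterated Lavrentiev regularization of nonlinear potential monotone ill-posed problems}, arXiv:2610.26966 (2026).

\bibitem{SSD} A.~Singh, H.~Sharma and K.~Davuluri, \emph{Iterated Lavrentiev regularization under random noise: variational source conditions and rates in expectation}, arXiv:2610.26965 (2026).

\bibitem{Tau} U.~Tautenhahn, \emph{On the method of Lavrentiev regularization for nonlinear ill-posed problems}, Inverse Problems 18 (2002), 191--207.

\end{thebibliography}

\end{document}
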